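# Almost Sure Convergence of Parsimonious Kernel Learning via a Cubic Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parsimonious online learning with kernels (POLK) follows each functional stochastic gradient step with a greedy pruning of the kernel expansion. The main theorem of Koppel, Warnell, Stump, and Ribeiro says that, with diminishing step-sizes, the pruned iterates converge almost surely to the minimizer of the regularized risk. We prove it with two telescoping sums, one for the mean square of the error and one for its cube along a sample path. The proof needs no martingale convergence theorem, no auxiliary lemma on sequences, and no uniform bound on the iterates, and it allows a larger pruning budget. The same one-step estimate gives the constant step-size theorem with a smaller radius. We also show that the accompanying finite-memory theorem can fail as stated, and that it holds if the newest point is tested for removal first.

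## 1. Introduction

Stochastic gradient descent in a reproducing kernel Hilbert space (RKHS) stores one more point for every sample it processes (Kivinen et al., 2004). POLK, proposed by Koppel et al. (2016), limits this growth by discarding points while the function moves by no more than a prescribed budget. Pruning biases the descent direction, so convergence requires proof. Their main result, Theorem 1, is that the iterates still converge almost surely when the budget is the square of a diminishing step-size. Their Theorems 2 and 3 concern accuracy and memory under a constant step-size. We refer throughout to the arXiv version of December 2016.

### 1.1 Context

A proof of almost sure convergence has two tasks.

1. It must show that the squared error decreases in conditional mean, up to a summable remainder.
2. It must turn this statement about means into convergence along almost every sample path.

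Task (1) is a standard expansion of a square (see, e.g., Nemirovski et al., 2009). The substantial tools enter in Task (2). Koppel et al. (2016) bound the iterates uniformly, construct a supermartingale, and apply the supermartingale convergence theorem. The usual shortcut is the theorem of Robbins and Siegmund (1971), which itself rests on martingale convergence; Weissmann (2026) gives a recent account. Karandikar et al. (2025) work instead with a generalized strong law of large numbers.

The closest argument to ours is that of Li and Orabona (2019) for smooth nonconvex problems. They observe that a nonnegative series with finite mean is almost surely finite. They then apply a lemma of Alber et al. (1998, Proposition 2) and Mairal (2013, Lemma A.5): if nonnegative sequences satisfy $\sum a_t=\infty$, $\sum a_tb_t<\infty$, and $|b_{t+1}-b_t|=O(a_t)$, then $b_t\to0$. For POLK, this route requires a proof of that lemma, and also a uniform bound on the iterates to control the increments of the squared error.

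### 1.2 Contributions

We keep the first observation of Li and Orabona and replace the rest of Task (2) by one inequality. If $d_t$ is the distance to the optimum and $\eta_t$ is the step-size, the triangle inequality gives $d_{t+1}-d_t\le c\eta_t$. Hence

$$d_{t+1}^3-d_t^3\le 3c\,\eta_t d_{t+1}^2 .$$

The right side is the term that Task (1) shows to be summable, and convergence follows by summing. Passing to a higher power is a known device in continuous time, where it is used for variants of Barbălat's lemma (Tao, 1997; Farkas and Wegner, 2016, Lemma 6). Our contribution is to use a one-sided discrete form of it, which removes the need for both the convergence theorem and the iterate bound.

Sections 2 and 3 recall the problem and the algorithm, and Section 4 states the results. The complete proof of the main theorem consists of Lemma 5 and Appendix B. It does not depend on the results about memory in Section 4.2.

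## 2. Risk Minimization in a Reproducing Kernel Hilbert Space

Let $\mathcal H$ be an RKHS on $\mathcal X$ with kernel $\kappa$. Write $\phi(x)=\kappa(x,\cdot)$, so that $f(x)=\langle f,\phi(x)\rangle$. Given a random pair $(x,y)\in\mathcal X\times\mathcal Y$, a loss $\ell$, and $\lambda>0$, the target is

$$f^*=\operatorname*{argmin}_{f\in\mathcal H}R(f),\qquad R(f)=\mathbb E[\ell(f(x),y)]+\frac\lambda2\|f\|^2 .$$

As in the original paper, the risk is understood to be well defined and finite. The learner receives independent copies $(x_t,y_t)$, $t\ge0$, of $(x,y)$. We write $\ell'$ for the derivative of $\ell$ in its first argument, and $\mathcal F_t$ for the $\sigma$-algebra generated by the samples before time $t$.

## 3. The Algorithm

A *dictionary* $D$ is a finite list of points of $\mathcal X$. Their images under $\phi$ are its *atoms*, and $\mathcal H_D$ is the span of the atoms. POLK starts from $f_0=0$ and an empty dictionary $D_0$. It uses deterministic step-sizes $0<\eta_t<1/\lambda$ and budgets $\epsilon_t>0$.

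**Gradient step.** Append $x_t$ to $D_t$ and set

$$\tilde f_{t+1}=(1-\lambda\eta_t)f_t-\eta_t\ell'(f_t(x_t),y_t)\phi(x_t).$$

**Pruning step.** For each point $j$ of the current dictionary $D$, compute $\gamma_j=\operatorname{dist}(\tilde f_{t+1},\mathcal H_{D\setminus j})$. If $\min_j\gamma_j\le\epsilon_t$, delete a minimizing point and repeat. Stop when no point can be deleted. The remaining list is $D_{t+1}$, its length is the *model order* $M_{t+1}$, and $f_{t+1}$ is the orthogonal projection of $\tilde f_{t+1}$ onto $\mathcal H_{D_{t+1}}$.

The convergence proofs use only one property of pruning:

$$\|f_{t+1}-\tilde f_{t+1}\|\le\epsilon_t. \tag{1}$$

## 4. Convergence Analysis

Assumptions 1–4 are those of Koppel et al. (2016) and are listed in Appendix A.

### 4.1 Convergence of the Iterates

**Theorem 1.** *Let Assumptions 1–4 hold. Suppose that $\eta_t<1/\lambda$, $\sum_t\eta_t=\infty$, $\sum_t\eta_t^2<\infty$, and $\epsilon_t\le K\eta_t^{3/2}$ for some constant $K$. Then, almost surely,*

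$$\|f_t-f^*\|\to0\qquad\text{and}\qquad R(f_t)\to R(f^*).$$

**Proof.** See Appendix B. ∎

The original theorem takes $\epsilon_t=\eta_t^2$. Since $\eta_t<1/\lambda$, this is covered by $K=\lambda^{-1/2}$. With a constant step-size, the iterates return infinitely often to a neighborhood of the optimum.

**Theorem 2.** *Let Assumptions 1–4 hold, with $\eta_t=\eta<1/\lambda$ and $\epsilon_t=K\eta^{3/2}$. Then, almost surely,*

$$\liminf_{t\to\infty}\|f_t-f^*\|\le\frac{\sqrt\eta}{\lambda}\sqrt{K^2+\lambda\sigma^2}.$$

**Proof.** See Appendix C. ∎

The original radius is $(\sqrt\eta/\lambda)\big(K+\sqrt{K^2+\lambda\sigma^2}\big)$, which is larger.

### 4.2 Control of the Model Order

Theorem 3 of Koppel et al. (2016) asserts that $M_t$ is bounded in the setting of Theorem 2. Its proof shows that the new atom is far from the old ones whenever the model order increases, and infers that all atoms are far from one another. However, an atom can also enter in a step that deletes an older one, and the argument does not cover such steps.

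A small change to the algorithm closes this gap. In *newest-first pruning*, we first delete $x_t$ if $\operatorname{dist}(\tilde f_{t+1},\mathcal H_{D_t})\le\epsilon_t$, and then prune as before. Property (1) is preserved, so Theorems 1 and 2 still apply.

**Theorem 3.** *In the setting of Theorem 2, suppose that $\kappa$ is continuous and that newest-first pruning is used. Let $N$ be the largest size of a subset of $\phi(\mathcal X)$ whose pairwise distances exceed $K\sqrt\eta/C$. Then $M_t\le N<\infty$ for all $t$.*

**Proof.** See Appendix D.1. ∎

Without some further condition, the conclusion is false.

**Proposition 4.** *Run the algorithm of Section 3, resolving ties by deleting the minimizer of smallest index, that is, the oldest. There is a problem with a continuous nonnegative kernel that satisfies all hypotheses of Theorem 2 and has $\sup_tM_t=\infty$ almost surely.*

**Proof.** See Appendix D.2. ∎

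| | Diminishing step-size | Constant step-size |
|---|---|---|
| Budget | $\epsilon_t\le K\eta_t^{3/2}$ | $\epsilon=K\eta^{3/2}$ |
| Error, almost surely | tends to $0$ | limit inferior is $O(\sqrt\eta)$ |
| Model order | no claim | bounded under Theorem 3 |

*Table 1: The guarantees in the two regimes.*

## 5. Discussion

The proof of Theorem 1 is short because a Lipschitz loss limits how much the error can rise in one step, wherever the iterate is. The rises of the cubed error are then controlled by a series already known to converge. Since pruning enters only through (1), the proof applies equally to other compression rules that respect the budget.

Memory bounds depend on the details of the rule. The example in Proposition 4 uses exact linear dependences among atoms and the resulting ties. We do not settle whether unmodified pruning has bounded model order for strictly positive definite kernels such as the Gaussian.

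## Appendix A. Assumptions and a One-Step Estimate

**Assumption 1.** The sets $\mathcal X\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R$ are compact, and $X:=\sup_x\|\phi(x)\|<\infty$.

**Assumption 2.** For every $y$, the function $\ell(\cdot,y)$ is $C$-Lipschitz.

**Assumption 3.** For every $y$, the function $\ell(\cdot,y)$ is convex and differentiable.

**Assumption 4.** The projected gradient $(f_t-f_{t+1})/\eta_t$ has bounded conditional second moment: $\mathbb E[\|f_{t+1}-f_t\|^2\mid\mathcal F_t]\le\sigma^2\eta_t^2$.

**Lemma 5.** *Let Assumptions 1–4 hold, with $\eta_t<1/\lambda$ and $\epsilon_t\le K\eta_t^{3/2}$. Put $d_t=\|f_t-f^*\|$, $c=CX+\lambda\|f^*\|+K/\sqrt\lambda$, and $B=\sigma^2+K^2/\lambda$. Then*

$$d_{t+1}\le(1-\lambda\eta_t)d_t+c\eta_t, \tag{2}$$

$$\mathbb E[d_{t+1}^2\mid\mathcal F_t]\le(1-\lambda\eta_t)d_t^2+B\eta_t^2. \tag{3}$$

**Proof.** Put $h_t=f_t-f^*$ and $g_t=\ell'(f_t(x_t),y_t)\phi(x_t)+\lambda f^*$. By (1),

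$$h_{t+1}=(1-\lambda\eta_t)h_t-\eta_tg_t+e_t,\qquad\|e_t\|\le K\eta_t^{3/2}. \tag{4}$$

Since $\|g_t\|\le CX+\lambda\|f^*\|$ and $\eta_t<1/\lambda$, the triangle inequality gives (2). In particular, each $d_t^2$ is integrable.

Because $\ell'(\cdot,y_t)$ is nondecreasing,

$$\langle g_t,h_t\rangle\ge\ell'(f^*(x_t),y_t)\,h_t(x_t)+\lambda\langle f^*,h_t\rangle .$$

Given $\mathcal F_t$, the mean of the right side is the derivative of $R$ at $f^*$ in the direction $h_t$. (Assumptions 1 and 2 justify differentiating under the expectation.) This derivative vanishes because $f^*$ minimizes $R$, so $\mathbb E[\langle g_t,h_t\rangle\mid\mathcal F_t]\ge0$.

Now expand $d_{t+1}^2=d_t^2+2\langle h_t,h_{t+1}-h_t\rangle+\|f_{t+1}-f_t\|^2$. By (4) and Assumption 4,

$$\mathbb E[d_{t+1}^2\mid\mathcal F_t]\le(1-2\lambda\eta_t)d_t^2+2K\eta_t^{3/2}d_t+\sigma^2\eta_t^2 .$$

The inequality $2K\eta_t^{3/2}d_t\le\lambda\eta_td_t^2+K^2\eta_t^2/\lambda$ then gives (3). ∎

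## Appendix B. Proof of Theorem 1

Multiply (3) by $1+\lambda\eta_t\le2$ and take expectations:

$$\lambda\eta_t\,\mathbb E d_{t+1}^2\le\mathbb E d_t^2-\mathbb E d_{t+1}^2+2B\eta_t^2 .$$

Summing over $t$ shows that $\sum_t\eta_td_{t+1}^2$ has finite mean, so it is finite almost surely. Fix a sample path on which it is finite. Since $\sum_t\eta_t=\infty$, we have $\liminf_t d_t=0$ on this path.

By convexity of $s\mapsto s^3$ on $[0,\infty)$ and by (2),

$$d_{t+1}^3-d_t^3\le3d_{t+1}^2(d_{t+1}-d_t)\le3c\,\eta_td_{t+1}^2 .$$

Summing from any time $m$ gives

$$\limsup_{n\to\infty}d_n^3\le d_m^3+3c\sum_{t\ge m}\eta_td_{t+1}^2 .$$

The right side has limit inferior zero as $m\to\infty$, so $d_t\to0$. Finally, $R$ is continuous by Assumptions 1 and 2, so $R(f_t)\to R(f^*)$. ∎

## Appendix C. Proof of Theorem 2

We use the classical drift argument for hitting times (Foster, 1953). Let $\rho^2=B\eta/\lambda$, which is the square of the claimed radius. Then (3) reads

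$$\mathbb E[d_{t+1}^2\mid\mathcal F_t]\le d_t^2-\lambda\eta\,(d_t^2-\rho^2).$$

Fix integers $m,k\ge1$. For $t\ge m$, let $A_t\in\mathcal F_t$ be the event that $d_s^2\ge\rho^2+1/k$ for all $m\le s\le t$. Since $A_{t+1}\subset A_t$,

$$\mathbb E[d_{t+1}^2\mathbf 1_{A_{t+1}}]\le\mathbb E[d_t^2\mathbf 1_{A_t}]-\frac{\lambda\eta}{k}\,\mathbb P(A_t).$$

Summing gives $\sum_t\mathbb P(A_t)<\infty$, so $\bigcap_tA_t$ has probability zero. The union of these null events over $m$ and $k$ contains the event $\{\liminf_td_t>\rho\}$. ∎

## Appendix D. Proofs Concerning the Model Order

### D.1 Proof of Theorem 3

This is the packing argument of Engel et al. (2004), which Koppel et al. (2016) also follow. A similar test on the newest point is used by Orabona et al. (2009).

Let $\delta=K\sqrt\eta/C$. Suppose $\phi(x_t)$ is within $\delta$ of an atom of $D_t$. Replacing $\phi(x_t)$ by that atom moves $\tilde f_{t+1}$ into $\mathcal H_{D_t}$ and changes it by at most $\eta C\delta=\epsilon_t$. So $x_t$ is deleted. By induction, the atoms of every $D_t$ are at pairwise distances greater than $\delta$, and $M_t\le N$. The set $\phi(\mathcal X)$ is compact because $\kappa$ is continuous, so $N<\infty$. ∎

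### D.2 Proof of Proposition 4

We construct a deterministic sample sequence along which the dictionary grows without bound, and then pass to independent samples.

**The problem.** Take $\ell(r,y)=-yr$, $\mathcal Y=[-1000,1000]$, $\eta=K=1$, and $\lambda=10^{-3}$. The budget is $1$, and with $q=0.999$ the gradient step is

$$\tilde f_{t+1}=qf_t+y_t\phi(x_t).$$

We call this *offering* the atom $\phi(x_t)$ with label $y_t$.

Let $z,u_0,u_1,u_2,v_1,v_2,\dots$ be orthonormal, and put $b_n=u_0+v_1+\dots+v_n$. Below, $\{i,j\}=\{1,2\}$. Let $\Phi$ consist of:

- the vectors $u_0$, $u_1$, $u_2$, $z+u_0$, and $z+u_1$;
- the sequence $2u_1+u_2+2^{-n}v_n$ and its limit;
- the countably many vectors $b_n$, $v_n$, $u_j+v_n$, and $2u_i+u_j+2^{-k}v_n$ (for $n\ge1$, $k\ge0$), listed in any order with the $m$th rescaled to norm $1/m$, and their limit $0$.

Vectors of the third kind will be offered only with label $0$. Their scale is then irrelevant, and we suppress it.

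The set $\Phi$ is a finite set together with two convergent sequences and their limits. It is therefore the image of a compact set $\mathcal X\subset\mathbb R$ under a continuous map $\phi$. The kernel $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$ is continuous and nonnegative, and we identify its RKHS with the closed span of $\Phi$.

Assumptions 1–3 clearly hold. The proof of (2) did not use Assumption 4, and (2) gives $d_t\le c/\lambda$ by induction. Then (4) shows that Assumption 4 holds with $\sigma=2c$.

**The state.** Begin by offering $u_0=b_0$ with label $-40$. Stage $n\ge0$ starts with the *stored* atoms $v_1,\dots,v_n,b_n$. Write $v=v_{n+1}$. The stage first offers $w=2u_1+u_2+2^{-n-1}v$ with label $40$. Between the operations below, the dictionary consists of the stored atoms and one newer atom $w\in W:=\operatorname{span}(u_1,u_2,v)$, and

$$f=-\alpha u_0+\sum_{k\le n}\beta_kv_k+\beta w,\qquad\beta_k\ge0,\quad18\le\alpha,\beta\le500. \tag{5}$$

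We verify the numerical bounds after describing the stage.

Call the distance from the function to the span of all other atoms the *margin* of an atom. During pruning, the margins of $\tilde f$ are the numbers $\gamma$ of Section 3, and deletions can only increase them. If all atoms other than the stored ones lie in $W$, testing against $u_0$ and $v_k-u_0$ shows that each stored atom has margin at least $\alpha/\sqrt2>12$. In (5), the atom $w$ has margin $\beta\|w\|$, and we always have $\|w\|\ge1$. In particular, the first offer of a stage causes no deletion.

**Recharging.** Suppose $w=2u_i+u_j+sv$ with $0<s\le1$. Alternately offer $z+u_0$ with label $-1/2$ and $z+u_1$ with label $1/2$.

The offered atom $z+u$ has margin at most $\sqrt2/2$. For an old atom, let $\nu$ be a unit vector in the old span orthogonal to the other old atoms. Then $\nu-\langle\nu,u\rangle z$ is orthogonal to those atoms and to $z+u$, and has norm at most $\sqrt2$. Each old margin is therefore at least $12q/\sqrt2>1$, so exactly the offered atom is deleted.

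The projections of $z+u_0$ and $z+u_1$ onto the old span are $u_0$ and $\theta w$, where $1/6\le\theta\le2/5$. A pair of offers thus replaces each value $r\in\{\alpha,\beta\}$ by at least $q^2r+1/12$. This map has a fixed point above $41$. We repeat until $\alpha,\beta\ge40$.

**Subtracting.** Suppose $\|w\|^2\le6$ and $\operatorname{dist}(w,\mathbb Ru_i)\ge1$, and let $1\le a\le2$. Two offers replace $w$ by $w'=w-au_i$.

First offer $u_i$ with label $-aq\beta$. The component of the function in $W$ becomes $q\beta w'$. The margins of $w$ and $u_i$ are at least $q\beta$ and $q\beta/\sqrt6$, so nothing is deleted.

Next offer $w'$ with label $0$. The atoms $w,u_i,w'$ are pairwise independent and lie in a plane, so all three have margin zero. The oldest, $w$, is deleted. Now $u_i$ has margin zero and $w'$ has margin at least $q^2\beta$, so $u_i$ is deleted and pruning stops. We are back in the form (5), with $w'$ in place of $w$ and all coefficients multiplied by $q^2$.

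**Completing a stage.** Recharge after the first offer of the stage. While $w=2u_i+u_j+sv$ has $s<1$, subtract $\frac32u_i$ to obtain

$$w'=\tfrac12(2u_j+u_i+2sv).$$

Rename $2w'$ as $w$, which halves $\beta$, and recharge. Each round doubles $s$, so after $n+1$ rounds $w=2u_i+u_j+v$. Subtract $2u_i$ and then $u_j$, leaving $w=v$.

Finally, offer $b_{n+1}=b_n+v$ with label $0$. The atoms $b_n,v,b_{n+1}$ have margin zero, while testing against $v_k-u_0$ shows that the others have margin greater than $1$. The oldest of the three, $b_n$, is deleted. The remaining atoms are $v_1,\dots,v_{n+1},b_{n+1}$, all with margin at least $\alpha/\sqrt2$. Stage $n+1$ can now begin.

Between recharges there are at most six offers and one halving. Each recharge therefore starts with $\alpha,\beta\ge20q^6>19$, and neither coefficient ever falls below $18$. Neither exceeds $500$, since $500q+\frac12=500$. This proves the bounds in (5) and shows that all labels lie in $\mathcal Y$. After $n$ stages the model order is $n+1$.

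**Independent samples.** Choose a distribution giving positive mass to each of the countably many pairs $(x,y)$ used above. Pruning is an orthogonal projection, so $\|f_{t+1}\|\le q\|f_t\|+|y_t|X$, and hence $\|f_t\|\le10^6X$ for all $t$.

Choose $T$ with $q^T10^6X\le1$. From any reachable state, $T$ consecutive zero labels give $\|\tilde f\|\le1$, at which point pruning empties the dictionary and restores the initial state. For each $n$, consider the finite word consisting of $T$ copies of a sample with label zero, followed by our sequence up to the end of its first $n$ stages. This word has positive probability, so it almost surely occurs in the sample stream. Thus $\sup_tM_t\ge n+1$ almost surely for every $n$. ∎
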